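# Maximum likelihood estimation in nonlinear non-ergodic fractional diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $dX_t=(a(X_t)+\theta^\top b(X_t))\,dt+dB^H_t$ with unknown $\theta\in\mathbb R^d$ and any Hurst index $H\in(0,1)$. One trajectory is observed, and it escapes to infinity, possibly in finite time. Our assumptions cover all Lipschitz models with repulsive drift and all polynomial models. We show that a deterministic criterion, expressed through the noiseless orbit, decides which linear functions of $\theta$ can be estimated consistently. For each such function the maximum likelihood estimator is strongly consistent, obeys an iterated logarithm bound and is asymptotically normal. No relation between the extreme eigenvalues of the information matrix is required. For a drift of order $x^p$, the coefficient of $x^q$ is estimable exactly when $q\ge(1-H)(p-1)$.

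## 1 Introduction

We consider the fractional diffusion model
$$
dX_t=\bigl(a(X_t)+\theta_1b_1(X_t)+\dots+\theta_db_d(X_t)\bigr)\,dt+dB^H_t,\qquad X_0=x_0, \tag{1}
$$
where $a,b_1,\dots,b_d$ are known functions and $B^H$ is a fractional Brownian motion with Hurst index $H\in(0,1)$. We ask what can be learned about $\theta$ from a single trajectory that escapes to infinity, and whether the maximum likelihood estimator (MLE) learns it.

For linear drifts the answer is known. The MLE for the non-ergodic fractional Ornstein–Uhlenbeck process was studied by Tanaka [21]. The fractional Vasicek model, with drift $\alpha-\beta x$ and $\beta<0$, was treated by Tanaka, Xiao and Yu [22] for $x_0=\alpha/\beta$. Lohvinenko and Ralchenko [14] allowed any $x_0$, for $H>1/2$. They showed that the estimators of $\alpha$ and $\beta$ are asymptotically independent, with the very different rates $T^{1-H}$ and $e^{-\beta T}$. Their proof rests on an exact moment generating function, and it gives strong consistency only when one of the two parameters is known. Least squares estimators for non-ergodic linear equations are studied in [5, 6].

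For nonlinear drifts, strong consistency of the MLE of a single parameter was proved under various conditions in [10, 23]. The theory for several parameters relies on mean reversion, see [8, 13, 19] and the recent paper [16]. For $H=1/2$ more is available. The MLE of a single parameter is strongly consistent in great generality [15], limit laws are known for some transient models [4], and singularity of the laws is decided by an integral test [1]. We know of no consistency criterion or limit theorem for the vector MLE in a nonlinear transient model with $H\neq1/2$.

There are two obstacles. First, the observed information $V_t$ is a nonlocal functional of a path that is neither Gaussian, Markov nor ergodic. Second, the strong law of large numbers does not extend from scalar to vector martingales. The standard sufficient condition of Lai and Wei [12], $\log\lambda_{\max}(V_t)=o(\lambda_{\min}(V_t))$, cannot be weakened in general. It already fails in the model of [14], where the two quantities have orders $T$ and $T^{2-2H}$.

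Our main result is the following dichotomy. Let $z$ solve (1) without noise, and let $\mathcal N$ be the space of all $\lambda\in\mathbb R^d$ for which $\lambda^\top b(z(\cdot))$ has finite Cameron–Martin norm.

* If $v\perp\mathcal N$, then the MLE of $v^\top\theta$ is strongly consistent, with an iterated logarithm rate, and asymptotically normal.
* If $v\not\perp\mathcal N$, then no estimator of $v^\top\theta$ is consistent.

The criterion is explicit in examples. If the drift is a combination of powers with leading exponent $p$, the coefficient of $x^q$ is estimable if and only if $q\ge(1-H)(p-1)$. The intercept of the Vasicek model lies exactly on this boundary. If a term $\vartheta\sin x$ is added to the Vasicek drift, then $\vartheta$ is estimable at an exponential rate for $H>1/2$ and is not estimable for $H<1/2$.

Comparing a transient diffusion with its noiseless orbit is a classical idea, see [9]. We need a finer form of it. Once the process has reached a level $y$, its entire future information matrix can be forecast with relative error $y^{-c}$. A chaining argument then shows that such a design behaves like a deterministic one, for which no condition on $\lambda_{\max}$ is needed [11].

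We require the drift to exceed $x^p$ for some $p>1-1/H$. At the exponent $1-1/H$ the equation is scale invariant and the noise never becomes negligible. This case is not covered, nor are coefficients that oscillate faster than conditions (A2) and (A3) below allow.

Section 2 introduces the estimator and the assumptions. Section 3 studies the information matrix. The main theorems and their applications are in Section 4. The appendices collect facts on the Cameron–Martin norm, martingales and matrices.

## 2 Preliminaries

Let $(\mathfrak F_t)$ be the augmented filtration of $B^H$. For $\varphi\in L^2(\mathbb R)$ put
$$
[\varphi]^2=\frac{\Gamma(2H+1)\sin\pi H}{2\pi}\int_{\mathbb R}|\widehat\varphi(\omega)|^2|\omega|^{1-2H}\,d\omega .
$$
When finite, this is the variance of $\int\varphi\,dB^H$. For a bounded function $h$ on a compact interval $J$ define
$$
\|h\|_J=\sup\Bigl\{\int_Jh\varphi\,dt:\ \varphi\in L^2(J),\ [\varphi]\le1\Bigr\}.
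$$
This Hilbert norm is the Cameron–Martin norm of the drift $h$. Its properties are listed in Lemma 5 of Appendix A.

Let $a$ and $b=(b_1,\dots,b_d)^\top$ be locally Lipschitz on $(l,\infty)$, where $-\infty\le l<x_0$. Equation (1) has a pathwise unique solution up to the exit time $\zeta\le\infty$ from $(l,\infty)$. We denote its law by $\mathsf P_\theta$ and put
$$
\mu=a+\theta^\top b,\qquad \tau_x=\inf\{t:X_t=x\},\qquad \Omega_\pm=\{X_t\to\pm\infty\text{ as }t\uparrow\zeta\}.
$$
The index $H$ and the noise intensity, normalized to one, are taken as known. Both are determined by any piece of the path, see [14, Remark 1].

Write $B^H_t=\int_0^tK_H(t,s)\,dW_s$, where $W$ is a Wiener process generating $(\mathfrak F_t)$. Define the adapted process $Q$ by $\int_0^tK_H(t,s)Q_s\,ds=\int_0^tb(X_s)\,ds$, and set
$$
M_t=\int_0^tQ_s\,dW_s,\qquad V_t=\langle M\rangle_t=\int_0^tQ_sQ_s^\top ds,\qquad t<\zeta .
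$$
Then
$$
\lambda^\top V_t\lambda=\|\lambda^\top b(X)\|^2_{[0,t]},\qquad\lambda\in\mathbb R^d .
$$
By the Girsanov theorem for fractional Brownian motion [18],
$$
\frac{d\mathsf P_{\theta+\lambda}}{d\mathsf P_\theta}\Big|_{\mathfrak F_\rho}=\exp\Bigl\{\lambda^\top M_\rho-\frac12\lambda^\top V_\rho\lambda\Bigr\} \tag{2}
$$
for every bounded stopping time $\rho$ before which $X$ stays in a fixed compact subset of $(l,\infty)$. The process $Y_t=W_t+\int_0^t\theta^\top Q_s\,ds$ is observable. When $V_t$ is invertible, the MLE is
$$
\widehat\theta_t=V_t^{-1}\int_0^tQ_s\,dY_s=\theta+V_t^{-1}M_t .
$$

Throughout the paper we assume that there are $x_*>\max(x_0,1)$, $K>0$ and $p>1-1/H$ such that $b_1,\dots,b_d$ are linearly independent on $[x_0,x_*]$ and the following conditions hold at the true value of $\theta$.

* **(A1)** $\mu(x)\ge x^p$ for $x\ge x_*$.
* **(A2)** $x|\mu'(x)|\le K\mu(x)$ for almost all $x\ge x_*$.
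* **(A3)** For $x\ge2x_*$, $\lambda\in\mathbb R^d$ and $g=\lambda^\top b$,
$$
x\operatorname{Lip}\bigl(g;[x/2,4x]\bigr)\le K\Bigl(|\lambda|\mu(x)+\max_{[x,2x]}|g|\Bigr).
$$

**Remark 1.** Conditions (A1)–(A3) hold if $a$ and $b$ are globally Lipschitz and $\liminf_{x\to\infty}\mu(x)/x>0$. They also hold if $a$ and $b$ are polynomials and $\mu$ is positive near $+\infty$, since all norms on polynomials of bounded degree are equivalent. If a polynomial $\mu$ is not positive near $+\infty$, then $X-B^H$ is bounded above on $\Omega_+$, so $\mathsf P_\theta(\Omega_+)=0$. Replacing $X$ by $-X$ transfers all our results to $\Omega_-$. Thus in polynomial models they apply to all divergent trajectories, at every value of $\theta$.

Let $z$ be the noiseless orbit, $\dot z=\mu(z)$, $z(0)=x_*$. It reaches $x$ at time $\bar\tau_x=\int_{x_*}^xdu/\mu(u)$, and $\bar\tau_\infty$ may be finite. Define deterministic symmetric matrices $F_x$ and a subspace $\mathcal N$ by
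$$
\lambda^\top F_x\lambda=|\lambda|^2+\|\lambda^\top b(z)\|^2_{[0,\bar\tau_x]},\qquad 
\mathcal N=\Bigl\{\lambda:\sup_x\lambda^\top F_x\lambda<\infty\Bigr\}.
$$
We also write $N_u(g)=\|g(z)\|_{[\bar\tau_u,\bar\tau_{2u}]}$.

For a nonnegative definite matrix $G$ put $|\lambda|_G=(\lambda^\top G\lambda)^{1/2}$. We write $G'\approx_\varepsilon G$ if $(1-\varepsilon)G\le G'\le(1+\varepsilon)G$. We write $G'_x\sim G_x$ if, for each $\varepsilon>0$, this holds for all large $x$. The letters $C,c$ denote positive deterministic constants and $\Xi$ denotes finite random variables. The threshold implicit in "for large $x$" may be random.

Finally, let $\psi$ be an increasing piecewise linear map with slopes $1+\eta_k$. Its *distortion* is $\max_k|\eta_k|$ if $H>1/2$, and $\sum_k|\eta_k|$ if $H\le1/2$.

## 3 Auxiliary results

In this section we compare $V_{\tau_x}$ first with a forecast made at an earlier level, and then with $F_x$. We begin with the escape itself.

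**Lemma 1.** *We have $\mathsf P_\theta(\Omega_+)>0$, and a.s. on $\Omega_+$ we have $\tau_x\le x^C$ for large $x$. If $l=-\infty$ and $-\mu(-x)$ also satisfies (A1), then $\mathsf P_\theta(\Omega_+\cup\Omega_-)=1$.*

*Proof.* Decreasing $p$, we may assume $p<0$. Fix $H<q'<q<1/(1-p)$. Replace the noise in (1) by $w(t)+A\min(t,t_0)$, where $w$ is continuous, $w(0)=0$ and $|w(t)|\le R(1+t)^{q'}$.

Put $f(t)=(L+t)^q$. Since $q-1<pq$, for large $L$ we have $f\ge2x_*$, $|w|\le f/2$ and $f'<\min_{[f/2,2f]}\mu$. The derivative of $X-w$ is at least $\mu(X)$, so $X-w$ cannot cross $f$ downwards. Hence $X\to+\infty$ once $X-w>f$.

Choose $t_0\le1$ with $x_0+\min_{[0,t_0]}w>l$. The function $\mu$ is bounded below on closed half-lines contained in $(l,\infty)$. Therefore, for large $A$, the function $X-w$ increases and exceeds $f$ by time $t_0$. For suitable fixed $R,t_0,A$ all this applies to $w=B^H$ with positive probability. Since $A\min(t,t_0)$ is a Cameron–Martin shift, $\mathsf P_\theta(\Omega_+)>0$.

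If $l=-\infty$, we can take $t_0=1$ and one value of $A$, depending only on $R$, for all nonnegative starting points. Negative starting points are treated symmetrically. By the Mandelbrot–Van Ness representation, $B^H_{n+t}-B^H_n$ is the sum of two processes. One is determined by the past up to time $n$, and its law does not depend on $n$. The other is an independent Riemann–Liouville process, for which $A\min(t,1)$ is again a Cameron–Martin shift. Both are $O((1+t)^{q'})$ a.s. So for each $\varepsilon>0$ there is $c>0$ such that, for every $n$, the conditional probability of $\Omega_+\cup\Omega_-$ given this past exceeds $c$ with probability at least $1-\varepsilon$. Lévy's zero–one law gives $\mathsf P_\theta(\Omega_+\cup\Omega_-)=1$.

On $\Omega_+$ we have $X\ge x_*$ after some time $t_1$. By (1) and (A1), $(\tau_x-t_1)x^p\le x+\Xi(1+\tau_x)^{q'}$. As $q'<1$, this bounds $\tau_x$ by a power of $x$. $\square$

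While $X$ doubles, it follows the orbit up to a small change of time.

**Lemma 2.** *There is $c>0$ such that a.s. on $\Omega_+$ the following holds for all large $u$ and all $u'\in[2u,4u]$. There is an increasing piecewise linear bijection $\psi:[\tau_u,\tau_{u'}]\to[\bar\tau_u,\bar\tau_{u'}]$ with distortion at most $u^{-c}$ such that, for all $\lambda\in\mathbb R^d$ and $g=\lambda^\top b$,*
$$
\|g(X)-g(z\circ\psi)\|_{[\tau_u,\tau_{u'}]}\le u^{-c}\bigl(|\lambda|+N_u(g)\bigr). \tag{3}
$$

*Proof. Step 1: rescaling.* Put $r=u/\mu(u)$ and $\delta=r^H/u$. By (A1), $\delta\le u^{-(1-H+pH)}$, and $1-H+pH>0$. By (A1) and (A2), $u^{-C}\le r\le u^C$. The process $Z_t=X_{\tau_u+rt}/u$ satisfies
$$
Z_t=1+\int_0^tm(Z_s)\,ds+w_t,\qquad m(y)=\frac{\mu(uy)}{\mu(u)},\qquad w_t=\frac{B^H_{\tau_u+rt}-B^H_{\tau_u}}u .
$$
By (A2), the functions $m$, $1/m$ and $m'$ are bounded on $[1/4,8]$, uniformly in $u$. Put $\Phi(y)=\int_1^ydy'/m(y')$, so that $\Phi^{-1}$ is the rescaled orbit.

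Self-similarity, Fernique's theorem and the Borel–Cantelli lemma give, for each $\varepsilon'\in(0,H)$,
$$
|B^H_t-B^H_s|\le\Xi\,|t-s|^{H-\varepsilon'}(1+s+t)^{2\varepsilon'},\qquad s,t\ge0 .
$$
Fix a small $\varepsilon>0$ and take $\varepsilon'$ much smaller. Since $\tau_u$, $r$ and $1/r$ are bounded by powers of $1/\delta$, for large $u$ we get
$$
|w_t-w_s|\le\delta^{1-\varepsilon}|t-s|^{H-\varepsilon},\qquad 0\le s,t\le\Phi(4)+2 .
$$
For fixed $s$, the function $t\mapsto\Phi(Z_t-w_t+w_s)$ has derivative $1+O(|w_t-w_s|)$. Therefore, in this time range and as long as $Z$ stays in $[1/2,4]$,
$$
|\Phi(Z_t)-\Phi(Z_s)-(t-s)|\le C\delta^{1-\varepsilon}|t-s|^{H-\varepsilon}. \tag{4}
$$
In particular, $Z$ reaches $u'/u$ before time $\Phi(4)+1$ and without visiting $1/2$.

*Step 2: the change of time.* Let $\nu=\lceil\delta^{-1}\rceil$ if $H>1/2$, and $\nu=\lceil\delta^{-1/2}\rceil$ if $H\le1/2$. Put
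$$
\Delta=\Phi(u'/u)/\nu\asymp1/\nu,\qquad e=\delta^{1-\varepsilon}\nu^{\varepsilon-H},
$$
and note that $\nu e\to0$ as $u\to\infty$. For $0\le k\le\nu$ let $t_k$ be the first time when $\Phi(Z)=k\Delta$. By (4), $t_{k+1}-t_k\le2\Delta$, and then $t_{k+1}-t_k=\Delta+O(e)$.

Let $\psi_0$ be the piecewise linear function with $\psi_0(t_k)=k\Delta$. Its $\nu$ slopes are $1+O(\nu e)$. Its distortion is therefore $O(\nu e)=O(\delta^{H-2\varepsilon})$ for $H>1/2$, and $O(\nu^2e)=O(\delta^{(H-3\varepsilon)/2})$ for $H\le1/2$. By (4), the function $\widetilde Z=\Phi^{-1}\circ\psi_0$ satisfies $|Z-\widetilde Z|\le Ce$. We take $\psi(\tau_u+rt)=\bar\tau_u+r\psi_0(t)$.

*Step 3: the remainder.* Put $L=u\operatorname{Lip}(g;[u/2,4u])$ and $D=g(uZ)-g(u\widetilde Z)$. Then
$$
|D_t|\le CLe,\qquad|D_t-D_s|\le CL\bigl(|t-s|+\delta^{1-\varepsilon}|t-s|^{H-\varepsilon}\bigr).
$$
For $H\le1/2$, Lemma 5(c) gives $\|D\|_{[0,t_\nu]}\le CLe\le CL\delta^{1+(H-3\varepsilon)/2}$. For $H>1/2$ it gives
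$$
\|D\|^2_{[0,t_\nu]}\le CL^2\Bigl(e^2+\int_0^\infty\min\bigl(e,\,s+\delta^{1-\varepsilon}s^{H-\varepsilon}\bigr)^2s^{-2H}ds\Bigr)\le CL^2\bigl(e^{3-2H}+e^2\nu^{2H-1}\bigr).
$$
Here $e\asymp\delta^{1+H-2\varepsilon}$ and $e^2\nu^{2H-1}\asymp\delta^{3-4\varepsilon}$. Moreover, $(1+H)(3-2H)=2+(1-H)(1+2H)>2$. So in both cases, for small $\varepsilon$,
$$
\|D\|_{[0,t_\nu]}\le CL\delta^{1+c}. \tag{5}
$$

It remains to bound $L$. The function $f=g(u\Phi^{-1})$ on $J=[0,\Phi(2)]$ has Lipschitz constant at most $CL$, and $\|f\|_J=r^{H-1}N_u(g)$. Comparing $f$ with its averages over intervals of a small length $\ell$ and using Lemma 5(a), we get
$$
\max_{[u,2u]}|g|\le\ell^{H-1}\|f\|_J+CL\ell .
$$
Insert this into (A3), with $\ell$ a constant so small that $KC\ell\le1/2$. This gives $L\le C(|\lambda|\mu(u)+r^{H-1}N_u(g))$.

The left side of (3) equals $r^{1-H}\|D\|_{[0,t_\nu]}$, and $r^{1-H}\mu(u)\delta=1$. By (5) it is at most $C\delta^c(|\lambda|+N_u(g))$. $\square$

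Let $y\ge x_*$ and $\tau_y<\infty$. Denote by $X^y$ the path that equals $X$ up to time $\tau_y$ and then continues without noise:
$$
X^y_t=z(t-\tau_y+\bar\tau_y),\qquad t\ge\tau_y .
$$
For $x\ge y$ define the *forecast* $V^y_x$ by
$$
|\lambda|_{V^y_x}=\|\lambda^\top b(X^y)\|_{[0,\ \tau_y+\bar\tau_x-\bar\tau_y]} .
$$
The function $x\mapsto V^y_x$ is $\mathfrak F_{\tau_y}$-measurable, continuous and nondecreasing. Linear independence of the $b_j$ gives $V^y_x\ge V_{\tau_{x_*}}>0$.

The next lemma is the key estimate. Its error does not depend on $x$ or on the condition number of the matrices.

**Lemma 3.** *There is $c_0>0$ such that, a.s. on $\Omega_+$, for all large $y$ and all $x\ge2y$,*
$$
V_{\tau_x}\approx_{y^{-c_0}}V^y_x .
$$

*Proof.* Split $[y,x]$ into intervals $[u,u']$ with $u=y,2y,4y,\dots$ and $2u\le u'\le4u$. Join the corresponding maps from Lemma 2 and extend the result by the identity on $[0,\tau_y]$. Up to a shift of time, we obtain a map $\psi$ from $[0,\tau_x]$ onto $[0,\tau_y+\bar\tau_x-\bar\tau_y]$, with distortion at most $Cy^{-c}$. For $g=\lambda^\top b$, Lemma 5(d) gives
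$$
\|g(X^y\circ\psi)\|_{[0,\tau_x]}=(1+O(y^{-c}))\,|\lambda|_{V^y_x}.
$$
On each of the intervals, $N_u(g)\le|\lambda|_{V^y_x}$. Summing (3) with the help of Lemma 5(b), we get
$$
\|g(X)-g(X^y\circ\psi)\|_{[0,\tau_x]}\le Cy^{-c}\bigl(|\lambda|+|\lambda|_{V^y_x}\bigr).
$$
Finally, $|\lambda|\le\Xi|\lambda|_{V^y_x}$, where $\Xi$ depends only on $V_{\tau_{x_*}}$. Any $c_0<c$ will do. $\square$

**Lemma 4.** *Let $y\ge x_*$, $\tau_y<\infty$ and $\varepsilon>0$. There is $\Xi$ such that, for all $x\ge y$,*
$$
(1-\varepsilon)F_x-\Xi I\le V^y_x\le(1+\varepsilon)F_x+\Xi I .
$$

*Proof.* Shift the time of $X^y$ so that it starts at $t_1=\bar\tau_y-\tau_y$. Then $h_1=\lambda^\top b(X^y)$ on $J_1=[t_1,\bar\tau_x]$ and $h_2=\lambda^\top b(z)$ on $J_2=[0,\bar\tau_x]$ coincide after time $\bar\tau_y$.

Put $t^*=\bar\tau_\infty$ if this is finite, and $t^*=0$ otherwise. In both cases there is a function $\chi$ as in Lemma 5(e), piecewise linear in $\log|t-t^*|$, that vanishes on $[\min(t_1,0),\bar\tau_y]$ and equals one on $[\bar\tau_{y'},\bar\tau_\infty)$ for some $y'$. For $\varphi\in L^2(J_1)$ with $[\varphi]\le1$,
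$$
\int h_1\varphi=\int h_2\chi\varphi+\int h_1(1-\chi)\varphi\le(1+C\varepsilon)\|h_2\|_{J_2}+(2+C\varepsilon)\|h_1\|_{[t_1,\bar\tau_{y'}]} .
$$
The last term is at most $\Xi|\lambda|$, uniformly in $x$. The same argument applies with the indices exchanged. Squaring and adjusting $\varepsilon$ completes the proof. $\square$

**Corollary 1.** *Almost surely on $\Omega_+$, for every $\varepsilon>0$ there is $\Xi$ such that*
$$
(1-\varepsilon)F_x-\Xi I\le V_{\tau_x}\le(1+\varepsilon)F_x+\Xi I,\qquad x\ge x_* . \tag{6}
$$
*Consequently, $\{\lambda:\sup_{t<\zeta}|\lambda|_{V_t}<\infty\}=\mathcal N$, and $V_{\tau_x}\le x^CI$ for large $x$.*

*Proof.* Lemmas 3 and 4 give (6). By (A2), $\mu$ grows at most polynomially. Iterating (A3) along a dyadic sequence shows the same for $b$ and its local Lipschitz constants. Hence $F_x\le x^CI$ for large $x$, by Lemma 5(a)–(c). $\square$

## 4 Main results

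We can now prove the dichotomy described in the introduction.

**Theorem 1.** *Let $H\in(0,1)$ and $v\in\mathbb R^d\setminus\{0\}$. Put $s_t=v^\top V_t^{-1}v$.*

*(i) If $v\perp\mathcal N$, then a.s. on $\Omega_+$ we have $s_t\to0$ as $t\uparrow\zeta$, and*
$$
\limsup_{t\uparrow\zeta}\frac{|v^\top(\widehat\theta_t-\theta)|}{\sqrt{s_t\log\log(1/s_t)}}\le C. \tag{7}
$$
*In particular, $v^\top\widehat\theta_t\to v^\top\theta$.*

*(ii) If $v\not\perp\mathcal N$, there are $\theta'$ arbitrarily close to $\theta$ such that $v^\top\theta'\ne v^\top\theta$ and $\mathsf P_\theta(\,\cdot\cap\Omega_+)\ll\mathsf P_{\theta'}$ on the $\sigma$-field of the whole trajectory. Hence no estimator of $v^\top\theta$ is consistent on $\Omega_+$, even in probability, at both $\theta$ and $\theta'$.*

*Proof.* (ii) Take $\lambda\in\mathcal N$ with $v^\top\lambda\neq0$, as short as we please. By Corollary 1, the bracket of $\lambda^\top M$ is bounded on $\Omega_+$, so $\lambda^\top M$ converges there. Along stopping times increasing to $\zeta$, the densities (2) therefore have a positive limit on $\Omega_+$. This limit is the density of the absolutely continuous part of $\mathsf P_{\theta+\lambda}$. The claim follows with $\theta'=\theta+\lambda$, since $\mathsf P_\theta(\Omega_+)>0$.

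(i) The process $s_t$, $t\ge\tau_{x_*}$, is continuous and nonincreasing. It tends to zero on $\Omega_+$ by Corollary 1 and Lemma 7(a). Put $E_t=v^\top V_t^{-1}M_t$. We chain $E$ along stopping times at which $s$ is close to prescribed values and $V$ is either moderate or known in advance.

*Step 1: the stopping times.* Let $y_n=2^{n/c_0}$ and $\pi_n=\tau_{2y_n}$, for all $n$ with $y_n\ge x_*$. For $q>0$ define the $\mathfrak F_{\tau_{y_n}}$-measurable level
$$
\xi(n,q)=\inf\bigl\{x\ge2y_n:\ v^\top(V^{y_n}_x)^{-1}v\le q\bigr\}.
$$
Let $\rho(n,q)$ be the first $t\in[\tau_{x_*},\pi_n]$ with $s_t\le q$ if there is one, and let $\rho(n,q)=\tau_{\xi(n,q)}$ otherwise. This is a stopping time.

By Lemma 3, a.s. on $\Omega_+$ and for large $n$,
$$
V_{\tau_x}\approx_{2^{-n}}V^{y_n}_x,\qquad x\ge2y_n. \tag{8}
$$
Then $\rho(n,q)<\zeta$ and
$$
\bigl|\log(s_{\rho(n,q)}/q)\bigr|\le2^{1-n}\quad\text{for all }q<s_{\tau_{x_*}}. \tag{9}
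$$
Indeed, in the first case of the definition $s_{\rho(n,q)}=q$. In the second case, either the forecast variance at $\xi(n,q)$ equals $q$, or $\xi(n,q)=2y_n$ and $q$ lies between the forecast variance and the true one.

Let $\mathcal T_n$ be the family of the times $\rho(n,\exp(-j2^{-n}))$, $1\le j\le4^n$.

*Step 2: the martingale increments.* We claim that a.s. on $\Omega_+$, for large $n$,
$$
|\lambda^\top(M_{\rho'}-M_\rho)|^2\le Cn\,\lambda^\top\bigl(V_{\rho'}-V_\rho+2^{-n}V_{\rho'}\bigr)\lambda \tag{10}
$$
for all $\lambda$ and all $\rho\le\rho'$ from $\{0\}\cup\mathcal T_n\cup\mathcal T_{n+1}$.

Fix such a pair, with $\rho'=\rho(m,q)$ and $m\in\{n,n+1\}$. Split $[\rho,\rho']$ at $\pi=\pi_{n+1}$ and apply Lemma 6 with $u=4n$ to each part. There are $O(16^n)$ pairs and $e^4>16$. By the Borel–Cantelli lemma, all the resulting bounds hold for large $n$. The matrices $\Gamma$ are chosen as follows.

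* On $[\rho\wedge\pi,\rho'\wedge\pi]$ take $\Gamma=4^{-n}I$. For large $n$ we have $\Gamma\le2^{-n}V_{\tau_{x_*}}\le2^{-n}V_{\rho'}$. By Corollary 1, $V_\pi\le e^{Cn}I$, so the logarithm in Lemma 6 is at most $Cn$.
* On $[\rho\vee\pi,\rho'\vee\pi]$ take the $\mathfrak F_\pi$-measurable matrix $\Gamma=2^{-n-1}V^{y_m}_{\xi(m,q)}$, or $\Gamma=I$ where this is undefined. This part is nontrivial only if $\rho'=\tau_{\xi(m,q)}$. Then (8) gives $2^{-n-2}V_{\rho'}\le\Gamma\le2^{-n}V_{\rho'}$, and the logarithm is again at most $Cn$.

The Cauchy–Schwarz inequality now yields (10). For $\rho=0$ it reads
$$
|\lambda^\top M_{\rho'}|^2\le Cn|\lambda|^2_{V_{\rho'}}. \tag{11}
$$

*Step 3: chaining.* For $\tau_{x_*}\le\rho\le\rho'<\zeta$ put $\lambda_1=V_{\rho'}^{-1}v$ and $\lambda_2=(V_\rho^{-1}-V_{\rho'}^{-1})v$. Direct computation gives
$$
E_{\rho'}-E_\rho=\lambda_1^\top(M_{\rho'}-M_\rho)-\lambda_2^\top M_\rho,\qquad
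s_\rho-s_{\rho'}=|\lambda_1|^2_{V_{\rho'}-V_\rho}+|\lambda_2|^2_{V_\rho}. \tag{12}
$$
By (10)–(12), for $\rho\le\rho'$ from $\mathcal T_n\cup\mathcal T_{n+1}$ and large $n$,
$$
E_\rho^2\le Cn\,s_\rho,\qquad(E_{\rho'}-E_\rho)^2\le Cn\bigl(s_\rho-s_{\rho'}+2^{-n}s_{\rho'}\bigr). \tag{13}
$$

Take $t$ close to $\zeta$. Put $\ell=\log(1/s_t)$ and $n_0=\lceil\log_2\ell\rceil$. For $n\ge n_0$ let
$$
\rho_n=\rho\bigl(n,\exp(-\lfloor2^n\ell\rfloor2^{-n})\bigr)\in\mathcal T_n .
$$
By (9), $|\log(s_{\rho_n}/s_t)|\le3\cdot2^{-n}$. Hence (13) gives
$$
\sup_{n\ge n_0}|E_{\rho_n}|\le C\sqrt{s_t}\Bigl(\sqrt{n_0}+\sum_{n\ge n_0}\sqrt{n2^{-n}}\Bigr)\le C\sqrt{s_t\log\ell}.
$$

The times $\rho_n$ stay away from $\zeta$, and each of their limit points $t'$ satisfies $s_{t'}=s_t$. It remains to check that $E$ is constant on every interval where $s$ is constant. By (12), on such an interval the vector $V^{-1}v$ is a constant $\lambda$, and $\lambda^\top V\lambda$ is constant too. For each rational $r$, the local martingale $(V_r^{-1}v)^\top(M_\cdot-M_r)$ vanishes as long as its bracket does. So $E$ is constant on the interval. Thus $E_{t'}=E_t$, and (7) follows. $\square$

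**Remark 2.** The order in (7) cannot be improved in general: for $d=1$ it is that of the law of the iterated logarithm. Note also that the smallest eigenvalue may diverge arbitrarily slowly. Let $\omega\ge0$ be a smooth bump supported in $(1,2)$, and take $a=0$, $b=(x,\sum_k\omega(x/x_k))^\top$ and $\theta=(1,0)^\top$, with a very sparse sequence $x_k$. Lemma 5 shows that $\mathcal N=\{0\}$, while $\lambda_{\min}(F_{x_k})\le Ck^2$.

Next we turn to limit distributions. We say that random vectors $U_k\in\mathbb R^m$ are *asymptotically standard normal on $\Omega_+$* if they converge in law to $N(0,I_m)$ under $\mathsf P_\theta(\,\cdot\mid E)$ for every event $E\subset\Omega_+$ of positive probability. The limit is then independent of the trajectory.

Let $A$ be a $d\times m$ matrix whose columns are linearly independent and orthogonal to $\mathcal N$. Put
$$
S_t=A^\top V_t^{-1}A,\qquad U_t=S_t^{-1/2}A^\top(\widehat\theta_t-\theta).
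$$
If $\mathcal N=\{0\}$, one can take $A=I$. Part (i) below concerns observation up to a high level, which makes sense also when $X$ blows up. Part (ii) concerns a deterministic horizon.

**Theorem 2.** *(i) As $x\to\infty$, the vectors $U_{\tau_x}$ are asymptotically standard normal on $\Omega_+$, and $S_{\tau_x}\sim A^\top F_x^{-1}A$ a.s. on $\Omega_+$.*

*(ii) Suppose in addition that $\mu(x)\asymp x^p$ for some $p\in(1-1/H,1]$, and that*
$$
\text{for each }\varepsilon>0\text{ there is }\kappa>1\text{ with }F_{\kappa x}\le(1+\varepsilon)F_x\text{ for large }x. \tag{14}
$$
*Then $\zeta=\infty$ on $\Omega_+$, and the vectors $U_T$ are asymptotically standard normal on $\Omega_+$ as $T\to\infty$.*

*Proof. Step 1: the variances.* Let $0\ne v\perp\mathcal N$ and $\lambda=F_x^{-1}v$. By Lemma 7(b), $|\lambda|^2=o(v^\top F_x^{-1}v)$ uniformly in $v$. Therefore (6) gives
$$
v^\top V_{\tau_x}^{-1}v\ge\frac{(v^\top\lambda)^2}{\lambda^\top V_{\tau_x}\lambda}\ge\frac{v^\top F_x^{-1}v}{1+\varepsilon+o(1)} .
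$$
Exchanging the roles of the two matrices proves that $S_{\tau_x}\sim A^\top F_x^{-1}A$.

*Step 2: a sufficient condition for normality.* Let $\rho_k$ be stopping times with $\rho_k<\zeta$ and $\rho_k\to\zeta$ on $\Omega_+$. Suppose that for every $\varepsilon\in(0,1/2)$ and all sufficiently large deterministic $y$ there are $\mathfrak F_{\tau_y}$-measurable levels $\xi_k\to\infty$ such that
$$
\limsup_{k\to\infty}\mathsf P_\theta\bigl(\Omega_+\setminus\{V_{\rho_k}\approx_\varepsilon V^y_{\xi_k}\}\bigr)\le\varepsilon. \tag{15}
$$
We show that the $U_{\rho_k}$ are then asymptotically standard normal on $\Omega_+$.

Put $G=V^y_{\xi_k}$, $S=A^\top G^{-1}A$ and $L=G^{-1}AS^{-1/2}$. These matrices are $\mathfrak F_{\tau_y}$-measurable, and $L^\top GL=I$. By Lemmas 4 and 7(b), $L\to0$ as $k\to\infty$. We work on the event $\Omega_+\cap\{V_{\rho_k}\approx_\varepsilon G\}$, where
$$
\bigl|S^{-1/2}A^\top(\widehat\theta_{\rho_k}-\theta)-L^\top M_{\rho_k}\bigr|\le2\varepsilon|M_{\rho_k}|_{G^{-1}} . \tag{16}
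$$

The last norm is bounded in probability as $k\to\infty$, with bounds independent of $\varepsilon$ and $y$. For the increment $M_{\rho_k}-M_{\tau_y}$ this follows from Lemma 6 with $\Gamma=G$. For $M_{\tau_y}$, note that $G^{-1}\le2V_{\rho_k}^{-1}\to2\Sigma$, where $\Sigma=\lim_{t\uparrow\zeta}V_t^{-1}$ has range in $\mathcal N$. Since $\lambda^\top M$ converges for $\lambda\in\mathcal N$, we have $\sup_tM_t^\top\Sigma M_t<\infty$.

Fix a unit vector $w\in\mathbb R^m$. We have $L^\top M_{\tau_y}\to0$. The local martingale $w^\top L^\top(M_\cdot-M_{\tau_y})$ has bracket $1+O(\varepsilon)+o(1)$ at time $\rho_k$. By the Dambis–Dubins–Schwarz theorem, it is a time change of a Wiener process $\widetilde W$ independent of $\mathfrak F_{\tau_y}$. By (16) and Lemma 7(c), $w^\top U_{\rho_k}-\widetilde W_1$ tends to zero in probability on $\Omega_+$ when first $k\to\infty$ and then $\varepsilon\to0$, $y\to\infty$.

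Every event $E\subset\Omega_+$ is approximated, as $y\to\infty$, by events of $\mathfrak F_{\tau_y}$ contained in $\{\tau_y<\infty\}$. The Cramér–Wold device proves the claim.

For $\rho_k=\tau_{x_k}$ with $x_k\to\infty$, condition (15) holds with $\xi_k=x_k$ by Lemma 3. This proves (i).

*Step 3: deterministic horizons.* Since $\mu(x)\le Cx$ for large $x$, we have $\zeta=\infty$ on $\Omega_+$.

Property (14) passes to $V_{\tau_x}$, with a random $\kappa$. To see this, write $\lambda=\lambda'+\lambda''$ with $\lambda'\in\mathcal N$ and $\lambda''\perp\mathcal N$. On $\mathcal N$ the forms $V_{\tau_x}$ converge. On the unit sphere of $\mathcal N^\perp$ the forms $F_x$ tend to infinity uniformly, so $V_{\tau_x}\sim F_x$ on $\mathcal N^\perp$ by (6). With $\varepsilon$ and $\kappa$ as in (14), for large $x$,
$$
|\lambda|^2_{V_{\tau_{\kappa x}}-V_{\tau_x}}\le o(|\lambda|^2)+4\varepsilon|\lambda''|^2_{V_{\tau_x}}\le\Xi\varepsilon|\lambda|^2_{V_{\tau_x}},
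$$
where $\Xi$ does not depend on $\varepsilon$.

The distortion bound in Lemma 2 and $p\le1$ give, for large $y$ and $x\ge2y$,
$$
|\tau_x-\tau_y-(\bar\tau_x-\bar\tau_y)|\le Cy^{-c}x^{1-p}.
$$
On the other hand, $\bar\tau_{\kappa x}-\bar\tau_x\asymp(\kappa-1)x^{1-p}$ for $\kappa\in(1,2)$. Define $\xi_T$ by $\bar\tau_{\xi_T}=\bar\tau_y+(T-\tau_y)^+$. For fixed $\kappa$, large $y$ and large $T$, it follows that $\tau_{\xi_T/\kappa}\le T\le\tau_{\kappa\xi_T}$. Together with the previous paragraph and Lemma 3, this proves (15) for deterministic times $\rho_k=T_k\to\infty$. $\square$

**Remark 3.** If $\mathcal N=\{0\}$ and $A=I$, then $|U_t|^2$ is twice the logarithm of the maximized likelihood ratio. So Wilks' theorem holds on $\Omega_+$, and the usual $\chi^2_d$ confidence ellipsoids are asymptotically valid. If moreover $\mathsf P_\theta(\Omega_+)=1$, then by (2) the model observed on $[0,\tau_x]$ is locally asymptotically normal with normalization $F_x^{-1/2}$, and the MLE is asymptotically efficient.

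We now compute $\mathcal N$ for drifts composed of powers.

**Theorem 3.** *Let $a=0$ and $b_j(x)=x^{q_j}$ for large $x$, with distinct real exponents $q_j$. Let $p$ be the largest exponent with a nonzero coefficient. Suppose that this coefficient is positive and that $p>1-1/H$. Put*
$$
q_*=(1-H)(p-1).
$$
*If $q_j<q_*$, then $\theta_j$ cannot be estimated consistently, in the sense of Theorem 1(ii). The MLEs of all $\theta_j$ with $q_j\ge q_*$ are strongly consistent and jointly asymptotically normal on $\Omega_+$. For $q_j>q_*$ the standard error at time $\tau_x$ has exact order $x^{q_*-q_j}$. If $p\le1$, asymptotic normality also holds at deterministic horizons.*

*Proof.* The span of the powers is finite-dimensional and invariant under dilations. Hence, for $g=\lambda^\top b$ and large $u$,
$$
u\operatorname{Lip}(g;[u/2,4u])\le C\max_{[u,2u]}|g|\asymp\sum_j|\lambda_j|u^{q_j}. \tag{17}
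$$
This gives (A3). Condition (A2) is clear, and (A1) holds with a slightly smaller exponent.

The averaging argument in Step 3 of Lemma 2, together with (17) and Lemma 5(c), shows that $N_u(g)\asymp r^{1-H}\max_{[u,2u]}|g|$, where $r\asymp u^{1-p}$. Thus
$$
N_u(g)\asymp\sum_j|\lambda_j|u^{q_j-q_*}. \tag{18}
$$
Summing over dyadic $u$ by Lemma 5(b), we see that the $j$th basis vector lies in $\mathcal N$ if $q_j<q_*$. If $\lambda_j\neq0$ for some $q_j\ge q_*$, then $N_u(g)\not\to0$, so $\lambda\notin\mathcal N$ by Lemma 5(f). Hence $\mathcal N$ is spanned by the basis vectors with $q_j<q_*$, and Theorems 1 and 2(i) apply.

For $q_j>q_*$, relation (18) gives $(F_x)_{jj}\le Cx^{2(q_j-q_*)}$ and $|\lambda|_{F_x}\ge c|\lambda_j|x^{q_j-q_*}$. Therefore $(F_x^{-1})_{jj}\asymp x^{2(q_*-q_j)}$.

It remains to check (14). Let $\psi$ be the identity on $[0,\bar\tau_{x/2}]$ and map $[\bar\tau_{x/2},\bar\tau_x]$ linearly onto $[\bar\tau_{x/2},\bar\tau_{\kappa x}]$. Its distortion is $O(\kappa-1)$. The function $g(z\circ\psi)-g(z)$ is supported in $[\bar\tau_{x/2},\bar\tau_x]$. After this interval is rescaled to unit length, the function is bounded by $CL(\kappa-1)$ and has Lipschitz constant at most $CL$, where $L=\max_{[x/2,x]}|g|$. By Lemma 5(a)–(c), its norm before rescaling is at most $C(\kappa-1)^{1/2}N_{x/2}(g)$. Now (14) follows from Lemma 5(d). $\square$

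**Remark 4.** For $p>1$ the process blows up, so the estimable coefficients are recovered exactly in finite time. For the drift $\theta_0+\theta_1x+\theta_2x^2+\theta_3x^3$ with $\theta_3>0$ we have $q_*=2-2H$. Thus $\theta_3$ and $\theta_2$ are always recovered, $\theta_0$ never is, and $\theta_1$ is recovered if and only if $H\ge1/2$.

**Remark 5 (The Vasicek model).** For the drift $\alpha-\beta x$ with $\beta<0$ we have $p=1$ and $q_*=0$. So the joint MLE is strongly consistent for all $H$ and $x_0$. Here
$$
e^{\beta T}X_T\to Z=x_0-\frac\alpha\beta+\int_0^\infty e^{\beta s}\,dB^H_s ,
$$
and $Z\ne0$ a.s. By the explicit formulas of [17], $\|1\|^2_{[0,T]}=T^{2-2H}/\lambda_H$, where $\lambda_H=2H\Gamma(3-2H)\Gamma(H+\frac12)/\Gamma(\frac32-H)$, and the scalar product of $1$ and $e^{\beta(T-\cdot)}$ is $O(T^{1/2-H})$. Point evaluation in the Hardy space of the half-plane gives
$$
\|e^{\beta(T-\cdot)}\|^2_{[0,T]}\to c_\beta=\frac{|\beta|^{2H-2}}{2\Gamma(2H+1)\sin\pi H}.
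$$
Hence $V_T\sim\operatorname{diag}(T^{2-2H}/\lambda_H,\ c_\beta Z^2e^{-2\beta T})$, and Theorem 2(ii) yields
$$
\bigl(T^{1-H}(\widehat\alpha_T-\alpha),\ e^{-\beta T}(\widehat\beta_T-\beta)\bigr)\xrightarrow{d}\Bigl(\sqrt{\lambda_H}\,\eta_1,\ \frac{\eta_2}{\sqrt{c_\beta}\,Z}\Bigr),
$$
where $\eta_1,\eta_2$ are standard normal and $\eta_1,\eta_2,Z$ are independent. For $H>1/2$ this is [14, Theorem 1].

**Remark 6 (An oscillating term).** Consider the drift $\alpha-\beta x+\vartheta\sin x$ with $\beta<0$. It is covered by Remark 1, and $|X_t|\to\infty$ a.s. by Lemma 1. The intervals $J_u=[\bar\tau_u,\bar\tau_{2u}]$ have length $\asymp1$.

Let $H<1/2$. Integration by parts shows that $\sin z$ has a primitive of size $O(1/u)$ on $J_u$. Interpolation between $L^2$ and the Sobolev space of order $-1$ gives $N_u(\sin)\le Cu^{H-1/2}$. By Lemma 5(a), (b) and (f), $\mathcal N$ is the $\vartheta$-axis. So the MLEs of $\alpha$ and $\beta$ are strongly consistent, while $\vartheta$ cannot be estimated.

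Let $H\ge1/2$. Then $N_u$ dominates a multiple of the $L^2(J_u)$ norm, so $\mathcal N=\{0\}$ by Lemma 5(f), and all three MLEs are strongly consistent. For $H>1/2$, Lemma 5(c) gives $N_u(\sin)\asymp u^{H-1/2}$, and the lower bound persists when any affine function is added to $\sin$. The standard error of the MLE of $\vartheta$ at time $\tau_x$ is therefore of order $x^{1/2-H}$, which is exponentially small in the observation time.

## Appendix A. The Cameron–Martin norm

The norm $[\,\cdot\,]$ is a multiple of the norm of the homogeneous Sobolev space $\dot H^{1/2-H}(\mathbb R)$. By the Hahn–Banach theorem, $\|h\|_J$ is a multiple of the least $\dot H^{H-1/2}(\mathbb R)$ norm of an extension of $h$.

We use the following standard facts for $0<s<1/2$. The space $\dot H^s$ consists of the functions $f\in L^{2/(1-2s)}$ for which
$$
\iint\frac{(f(t)-f(u))^2}{|t-u|^{1+2s}}\,dt\,du \tag{19}
$$
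is finite, and (19) is a constant multiple of the squared norm. Sobolev functions on an interval extend boundedly to the line. For these facts see [3]. Hardy's inequality states that $\int f^2|t|^{-2s}dt\le C\|f\|^2_{\dot H^s}$ [7]. Indicators of intervals are uniformly bounded multipliers of $\dot H^s$ ([20] and scaling), hence by duality of $\dot H^{-s}$.

**Lemma 5.** *(a) The norm $\|h\|_J$ increases with $J$ and is invariant under shifts of time. Moreover, $\|h(\cdot/r)\|_{rJ}=r^{1-H}\|h\|_J$ and $|\int_Jh|\le|J|^H\|h\|_J$.*

*(b) For intervals $J'\subset J$ we have $\|h1_{J'}\|_J\le C\|h\|_{J'}$.*

*(c) Let $|J|\asymp1$. If $H\le1/2$, then $\|h\|_J\le C\sup_J|h|$. If $H>1/2$, then*
$$
\|h\|_J^2\asymp\int_Jh^2\,dt+\iint_{J\times J}\frac{(h(t)-h(u))^2}{|t-u|^{2H}}\,dt\,du .
$$

*(d) If $\psi$ has distortion $\eta\le1/2$, then $\|h\circ\psi\|_J=(1+O(\eta))\|h\|_{\psi(J)}$.*

*(e) Let $0\le\chi\le1$ and $|\chi(t^*+t)-\chi(t^*+u)|\le\varepsilon\bigl|\log|t/u|\bigr|$ for some $t^*$ and all $t,u\ne0$. Then $[\chi\varphi]\le(1+C\varepsilon)[\varphi]$.*

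*(f) If $\sup_{T<T^*}\|h\|_{[0,T]}<\infty$, where $T^*\le\infty$, then $\|h\|_{J_k}\to0$ for every sequence of nonoverlapping intervals $J_k\subset[0,T^*)$.*

*Proof.* For $H=1/2$ the norm is that of $L^2(J)$ and everything is clear. Otherwise put $s=|H-1/2|$. Part (a) follows from the definition and $[1_J]=|J|^H$. Part (b) is the multiplier property. Part (c) follows from the embedding and extension properties.

(d) Extend $\psi$ to $\mathbb R$ with slope one. Composition with $\psi$ or $\psi^{-1}$ changes (19) by a factor $1+O(\eta)$. For $H>1/2$, apply this to the extensions of $h$. For $H<1/2$, write
$$
\int(h\circ\psi)\varphi=\int h\cdot(\psi^{-1})'\cdot(\varphi\circ\psi^{-1}).
$$
The function $(\psi^{-1})'-1$ is a combination of indicators of intervals whose coefficients have absolute sum $O(\eta)$. Hence $[(\psi^{-1})'\cdot(\varphi\circ\psi^{-1})]\le(1+C\eta)[\varphi]$. This gives one inequality, and $\psi^{-1}$ gives the other.

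(e) Take $t^*=0$. By duality it suffices to bound the multiplier $\chi$ on $\dot H^s$. In (19) write
$$
(\chi f)(t)-(\chi f)(u)=\chi(u)(f(t)-f(u))+f(t)(\chi(t)-\chi(u)).
$$
Since $\int(\chi(t)-\chi(u))^2|t-u|^{-1-2s}du\le C\varepsilon^2|t|^{-2s}$, the claim follows from the inequalities of Minkowski and Hardy.

(f) The function $h$ is the restriction of an element of $\dot H^{H-1/2}(\mathbb R)$, where $C_c^\infty$ is dense. For $h\in C_c^\infty$ the claim follows from (a)–(c), because the length of the intersection of $J_k$ with any bounded interval tends to zero. $\square$

## Appendix B. Martingales and matrices

The first lemma is the well-known method of mixtures, see [2].

**Lemma 6.** *Let $\rho$ be a stopping time, $\Gamma$ an $\mathfrak F_\rho$-measurable positive definite matrix, and $u>0$. With probability at least $1-e^{-u}$, for all $t\in[\rho,\zeta)$,*
$$
|M_t-M_\rho|^2_{(\Gamma+V_t-V_\rho)^{-1}}\le\log\frac{\det(\Gamma+V_t-V_\rho)}{\det\Gamma}+2u .
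$$

*Proof.* Integrate $\exp\{\lambda^\top(M_t-M_\rho)-\frac12|\lambda|^2_{V_t-V_\rho}\}$ over $\lambda$ with respect to the law $N(0,\Gamma^{-1})$. After localization, the result is a positive supermartingale starting from one. It exceeds $e^u$ with probability at most $e^{-u}$. $\square$

**Lemma 7.** *Let $G_x$ be a nondecreasing family of positive definite matrices, and let $\mathcal N=\{\lambda:\sup_x|\lambda|_{G_x}<\infty\}$.*

*(a) The range of $\lim_{x\to\infty}G_x^{-1}$ is contained in $\mathcal N$.*

*(b) As $x\to\infty$, $|G_x^{-1}v|/|v|_{G_x^{-1}}\to0$ uniformly in $0\neq v\perp\mathcal N$.*

*(c) If $S,S'$ are positive definite $m\times m$ matrices and $S'\approx_\varepsilon S$ with $\varepsilon\le1/2$, then $(S')^{-1/2}S^{1/2}=I+O(\sqrt\varepsilon)$, with a constant depending only on $m$.*

*Proof.* (a) For $x\ge y$ we have $|G_x^{-1}v|^2_{G_y}\le v^\top G_x^{-1}v$. Let $x\to\infty$ and then $y\to\infty$.

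(b) Let $x_k\to\infty$, $v_k\perp\mathcal N$ and $\lambda_k=G_{x_k}^{-1}v_k$, normalized so that $|\lambda_k|_{G_{x_k}}=1$. The sequence $\lambda_k$ is bounded, and any limit point $\lambda$ lies in $\mathcal N$. Hence $\lambda^\top G_{x_k}\lambda_k=0$, and for $x_k\ge y$,
$$
|\lambda^\top G_y\lambda_k|=|\lambda^\top(G_{x_k}-G_y)\lambda_k|\le\Bigl(\sup_x|\lambda|^2_{G_x}-|\lambda|^2_{G_y}\Bigr)^{1/2}.
$$
Letting $k\to\infty$ along the subsequence, and then $y\to\infty$, gives $\lambda=0$.

(c) For $U=(S')^{-1/2}S^{1/2}$ we have $UU^\top=I+O(\varepsilon)$. The square root is operator monotone, so $\operatorname{tr}U=m+O(\varepsilon)$. Therefore $\operatorname{tr}\,(U-I)(U-I)^\top=O(\varepsilon)$. $\square$
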